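\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\renewcommand{\P}{\operatorname{\mathsf P}}
\newcommand{\E}{\operatorname{\mathsf E}}
\newcommand{\Z}{\mathbb Z}
\newcommand{\CC}{\mathcal C}
\newcommand{\ii}{\mathrm i}
\newcommand{\la}{\lambda}
\newcommand{\La}{\Lambda}
\newcommand{\om}{\omega}
\newcommand{\ka}{\kappa}
\newcommand{\vp}{\varepsilon}
\newcommand{\Phb}{\overline\Phi}
\newcommand{\tmu}{\tilde\mu}
\newcommand{\Bin}{\operatorname{Bin}}

\begin{document}

\title{Exact bounds on normal and moderate deviations of sums of independent sub-Gaussian random variables with a common variance proxy}
\author{Claude}
\date{Autonomous unpublished manuscript}
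\maketitle

\begin{abstract}
Let $S$ be the sum of $n$ independent random variables, each satisfying $\E e^{hY}\le e^{h^2/2}$ for all $h$ in a fixed neighborhood of $0$. The exact upper bound on $\P(S\ge y)$ is obtained for every $y$ with $\vp\sqrt n\le y\le c_0n$. Here $\vp>0$ is arbitrary, and the constant $c_0>0$, which we do not compute, depends only on $\vp$ and the neighborhood. The bound is a binomial tail probability. It is attained only by identically distributed summands with a two-point law for which the Kearns--Saul inequality is tight. Some upper restriction on $y$ is shown to be necessary. As an application, for each level $\alpha<1/2$ and all large $n$, we find the best possible replacement of Hoeffding's one-sided confidence margin $\sqrt{2n\ln(1/\alpha)}$.
\end{abstract}

\section{Introduction}\label{intro}

Let $Y$ be a random variable (r.v.), and let $b\in(0,\infty]$. Say that $Y$, or its law, belongs to the class $\CC_b$ if
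\begin{equation}\label{class}
\E e^{hY}\le e^{h^2/2}\quad\text{for all real $h$ with }|h|\le b.
\end{equation}
Thus, $\CC_\infty$ consists of the sub-Gaussian r.v.'s with variance proxy $1$, and $b<\infty$ gives the usual sub-exponential classes. Any other proxy is reduced to $1$ by rescaling. Condition \eqref{class} implies $\E Y=0$, so that $e^{hY}$ has geometric mean $1$. Hence \eqref{class} is a family of reverse inequalities between arithmetic and geometric means.

Let $Y_1,\dots,Y_n$ be independent, and put
\[
S:=Y_1+\dots+Y_n,\qquad t:=y/\sqrt n\quad(y>0).
\]
If all the $Y_i$'s are in $\CC_\infty$, then the argument of Hoeffding \cite{hoeff} gives
\begin{equation}\label{chernoff}
\P(S\ge y)\le e^{-t^2/2}.
\end{equation}

Pinelis \cite[Theorem~2.1]{pin21} proved the following exact converse to a reverse AM--GM inequality. If $X>0$, $\E\ln X=0$, $\E X\le a$, and $v>a>1$, then
\begin{equation}\label{pin}
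\P(X\ge v)\le p(a,v):=\frac{a-z}{v-z},
\end{equation}
where $z$ is the unique root in $(0,1)$ of $(v-a)\ln z+(a-z)\ln v=0$. He used it to improve \eqref{chernoff} to
\[
\P(S\ge y)\le P_{\mathrm{opt}}(t):=\inf_{0<h<2t}p\big(e^{h^2/2},e^{ht}\big),
\]
and observed that the gain is modest. Proposition~\ref{prop:one} below explains why. For $t>1$ the bound $P_{\mathrm{opt}}$ is exact for a single summand, so that any further gain has to come from independence. This leads to the problem of finding
\begin{equation}\label{M}
M_{n,b}(y):=\sup\big\{\P(S\ge y)\colon Y_1,\dots,Y_n\in\CC_b\text{ are independent}\big\}.
\end{equation}

For summands bounded on one or both sides, the factor of order $1/t$ missing from exponential bounds has been much studied. Talagrand \cite{tal} restored it. Comparisons with normal or binomial tails up to a constant factor are given in \cite{pin94,bent,bd}, and bounds with a factor $1+o(1)$ in \cite{fgl}. For nonnegative summands with given means, the analogue of \eqref{M} was recently found by Ling \cite{ling}, who proved Samuels' conjecture. For one sub-Gaussian r.v., the best comparison with a normal r.v.\ in the convex order is due to Zhang \cite{zhang}. We know of no earlier exact evaluation of \eqref{M} for large $n$.

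In this paper, \eqref{M} is found exactly for $\vp\sqrt n\le y\le c_0n$, together with all the extremal laws. The difficulty is that, for any fixed $t$, all laws in $\CC_b$ with variance $1$ give the same limit of $\P(S\ge y)$. The extremal law is selected by terms of smaller order, and it changes with $n$ and $y$.

Three classical ideas are used: exponential tilting; Fourier analysis of a smooth majorant of the indicator, as in Prawitz \cite{prawitz}; and Esseen's observation \cite{esseen} that the lattice span enters the second term of the central limit theorem, where it favors a two-point law. To get an exact result from them, we bound every error term by a small multiple of a ``defect'' that vanishes only at the extremal laws.

\section{Basic results and discussion}\label{results}

For $p\in(0,1)$, let
\[
d_p:=\sqrt{\frac2{1-2p}\,\ln\frac{1-p}p}\quad(\text{with }d_{1/2}:=2),\qquad s_p:=(1-2p)d_p.
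\]
Let $\nu_p$ be the law with mass $p$ at $(1-p)d_p$ and mass $1-p$ at $-pd_p$. In particular, $\nu_{1/2}$ is the Rademacher law. The inequality of Kearns and Saul \cite{ks} (see also \cite{bk}) states that $\nu_p\in\CC_\infty$, with equality in \eqref{class} at $h=s_p$. With $\Bin(n,p)$ denoting a binomial r.v., put
\begin{equation}\label{B}
B_n(y):=\max_{0<p<1}\P\Big(\Bin(n,p)\ge np+\frac y{d_p}\Big).
\end{equation}
The probability here is $\P(S\ge y)$ for summands with law $\nu_p$. It is upper semicontinuous in $p$ and tends to $0$ at both endpoints, so the maximum exists. Let $\varphi$ and $\Phb$ be the standard normal density and tail function.

\begin{theorem}\label{th}
For any $\vp>0$ and $b\in(0,\infty]$ there are constants $c_0,C_0>0$ such that the following holds whenever
\begin{equation}\label{range}
\vp\sqrt n\le y\le c_0n.
\end{equation}
\begin{enumerate}[(I)]
\item For all independent $Y_1,\dots,Y_n\in\CC_b$,
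\begin{equation}\label{main}
\P(S\ge y)\le B_n(y).
\end{equation}
So, $M_{n,b}(y)=B_n(y)$.
\item Equality holds in \eqref{main} if and only if all the $Y_i$'s have the same law $\nu_p$, where $p$ is a maximizer in \eqref{B}.
\item For each maximizer $p$, the number $np+y/d_p$ is an integer, and
\[
\Big|s_p-\frac yn+\frac1y\Big|\le\frac{C_0}n.
\]
\item As $y/n\to0$ subject to \eqref{range},
\begin{equation}\label{asymp}
B_n(y)=\Phb(t)+(1+o(1))\frac{\varphi(t)}{\sqrt n}.
\end{equation}
\end{enumerate}
\end{theorem}

\begin{remark}
The bound is exact at every real $y$ in the range \eqref{range}, because the parameter $p$ moves the lattice onto $y$. It does not depend on $b$. By part (III), it is the largest of boundedly many binomial tails. Also, $s_p$ is close to $(t-1/t)/\sqrt n$, so that for large $n$ the extremal law is skewed to the right if $t>1$ and to the left if $t<1$.
\end{remark}

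\begin{remark}
The range \eqref{range} is nonempty only for $n\ge(\vp/c_0)^2$. The proof uses compactness and gives no numerical value for $c_0$. It also needs a common variance proxy, and it uses \eqref{class} for both signs of $h$, whereas \eqref{chernoff} and $P_{\mathrm{opt}}$ need only $h\ge0$.
\end{remark}

One might expect \eqref{main} to hold for all large $y$. It does not.

\begin{proposition}\label{prop:fail}
For each large $n$ there is $y=(1+o(1))\,n\sqrt{2\ln n}$ such that $\P(S\ge y)>B_n(y)$ for some independent summands with a common three-point law in $\CC_\infty$.
\end{proposition}

\section{Applications: Exponential bounds and confidence bounds}\label{appl}

\subsection{The limit of the exponential method}

\begin{proposition}\label{prop:one}
For $t>1$, let $p\in(0,1/2)$ solve $(1-p)d_p=t$. Then
\[
M_{1,\infty}(t)=P_{\mathrm{opt}}(t)=p.
\]
Moreover, $p\sim e^{-t^2/2}$ as $t\to\infty$.
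\end{proposition}

So, as $t\to\infty$, the condition $S/\sqrt n\in\CC_\infty$ alone cannot improve \eqref{chernoff} even by a constant factor. In contrast, Theorem~\ref{th} shows that the exact bound for independent summands is asymptotic to $e^{-t^2/2}/(t\sqrt{2\pi})$ when $t\to\infty$ and $t=o(\sqrt n)$.

\subsection{The best confidence margin}

Fix $\alpha\in(0,1/2)$, and let $\Phb(z_\alpha)=\alpha$. For $k=1,\dots,n$, let $\pi_k$ be the Clopper--Pearson limit, defined by $\P(\Bin(n,\pi_k)\ge k)=\alpha$.

\begin{proposition}\label{prop:conf}
Fix $b\in(0,\infty]$. For all large $n$, the least number $y_n$ such that $\P(S>y_n)\le\alpha$ for all independent $Y_1,\dots,Y_n\in\CC_b$ is
\[
y_n=\max_{1\le k\le n}d_{\pi_k}(k-n\pi_k).
\]
Moreover, $y_n=z_\alpha\sqrt n+1+o(1)$.
\end{proposition}

Thus, for large samples of independent observations with a common mean and variance proxy $\sigma^2$, the best lower confidence bound of the form ``sample mean minus a constant'' has margin $\sigma y_n/n$. For $\alpha=0.05$, the coefficient of $\sigma/\sqrt n$ is about $2.45$ from \eqref{chernoff} and about $2.43$ from $P_{\mathrm{opt}}$. The best coefficient is $z_\alpha+(1+o(1))/\sqrt n$, where $z_\alpha\approx1.645$.

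\section{Proofs}\label{proofs}

Write $m_\mu(z):=\int e^{zx}\mu(dx)$. We first record two facts about $\nu_p$.

Let $p\ne1/2$ and $D(h):=h^2/2-\ln m_{\nu_p}(h)$. Direct calculation shows that $D$ and $D'$ vanish at $0$ and $s_p$, and that
\[
D''(h)=1-(d_p/2)^2\cosh^{-2}\big(d_p(h-s_p/2)/2\big).
\]
Since $D''$ has at most two zeros, counting multiplicities, $D$ has at most four. As $D(\pm\infty)=\infty$, it follows that
\begin{equation}\label{strict}
D(h)>0\ \text{ for }h\notin\{0,s_p\},\qquad D''(0)>0.
\end{equation}

Next, $(1-p)d_p$ is the largest possible upper atom of a two-point law in $\CC_\infty$ with mass $p$ at that atom. Merging part of this atom with the lower one, at their barycenter, keeps the law in $\CC_\infty$, by Jensen's inequality. So, $(1-p)d_p$ is nonincreasing in $p$. Hence, for $k\le n$,
\begin{equation}\label{mono}
d_p(k-np)\ \text{ is nonincreasing in }p\in(0,k/n).
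\end{equation}

\medskip\noindent\textbf{The setting.}
In proving Theorem~\ref{th} we may assume $b\le1$. Let $\mu_i$ be the law of $Y_i$, and put $m_i:=m_{\mu_i}$, $\bar\mu:=\frac1n\sum_i\mu_i$, and $\la:=y/n$. Consider any sequence of data $(n,y,\mu_1,\dots,\mu_n)$ with $\mu_i\in\CC_b$ and
\begin{equation}\label{seq}
t\ge\vp,\qquad\la\to0,\qquad P:=\P(S\ge y)\ge B_n(y).
\end{equation}
Then $n\to\infty$, $y\to\infty$, and $n^{-1/2}=O(\la)$. All asymptotic notation refers to this sequence and is uniform in $i$. The letters $c,C$ denote positive constants, $\lesssim$ means $\le$ up to such a constant, and $\asymp$ means that $\lesssim$ holds both ways.

Call a sequence of values of $p$ \emph{admissible} if
\[
k:=np+y/d_p\in\Z\quad\text{and}\quad s:=s_p=\la-1/y+O(1/n).
\]
Near $p=1/2$, the variable $s$ is an analytic coordinate, with $d_p=2+O(s^2)$ and $p=\frac12-\frac s{2d_p}$. So, $dk/ds=-(\frac14+o(1))n$ for $s=O(\la)$. Therefore admissible sequences exist, and changing $k$ by a bounded integer gives another one. For admissible $p$, write $\nu:=\nu_p$, $d_*:=d_p$, and $B_*:=\P(\Bin(n,p)\ge k)\le B_n(y)$. Let $x_0<x_1$ be the atoms of $\nu$, with masses $p_0,p_1$.

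The class $\CC_b$ is weakly compact, and $\int e^{b|x|}d\mu\le4$ on it. For $\mu\in\CC_b$, the function
\[
A_\mu(z):=\big(e^{z^2/2}-m_\mu(z)\big)/z^2
\]
is analytic for $|\Re z|<b$, locally bounded there uniformly in $\mu$, and nonnegative on $(-b,b)$. Hence
\begin{equation}\label{sqrt}
|A_\mu'|\lesssim\sqrt{A_\mu}\quad\text{on }[-b/2,b/2].
\end{equation}
Note that $A_\nu(s)=A_\nu'(s)=0$.

\medskip\noindent\textbf{A smooth majorant.}
Fix a smooth function $\chi\ge0$, supported in $(-1,1)$ and equal to $1$ near $0$, with $\sum_{j\in\Z}\chi(x+j)=1$. For $\ka\in[0,\frac1{20}]$ and $\varsigma\in\{-1,0,1\}$, let
\[
H(x):=1_{x\ge0}+\big[x-\lfloor x\rfloor-\ka(1-\cos2\pi x+\varsigma\sin2\pi x)\big]\chi(x).
\]
Then $H$ is smooth and $H(x)\ge1_{x\ge0}$, with equality for $x\in\Z$ and for $|x|\ge1$. For $d>0$, put
\[
\hat H_d(z):=z^{-1}\int H'(x)e^{-dzx}dx,\qquad\om:=2\pi/d.
\]
This function has a single pole, at $0$, with residue $1$. It decays faster than any power in vertical strips, and so does its derivative. Laplace inversion gives
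\begin{equation}\label{inv}
P\le\E H\Big(\frac{S-y}d\Big)=\frac1{2\pi}\int\hat H_d(z)e^{-zy}\prod_im_i(z)\,du,\qquad z=\la+\ii u,
\end{equation}
with equality if $S-y\in d\Z$. By the choice of $\chi$ and by Poisson summation,
\begin{gather}
\hat H_d(\pm\ii\om)=\tfrac12d\ka(1\pm\ii\varsigma),\qquad\hat H_d(\ii m\om)=0\ \text{ for integers }|m|\ge2,\label{alias}\\
\sum_{m\in\Z}\hat H_d(z+\ii m\om)=L_d(z):=\frac d{1-e^{-dz}}.\label{poisson}
\end{gather}

The proof of Theorem~\ref{th} rests on four lemmas.

\begin{lemma}\label{lem:span}
If $\mu\in\CC_b$ has variance $1$ and is concentrated on a lattice with span $d\ge2$, then $\mu=\nu_{1/2}$.
\end{lemma}

\begin{lemma}\label{lem:coarse}
For admissible $p$, we have $B_*=\Phb(t)+(1+o(1))\varphi(t)/\sqrt n$. Moreover, along a subsequence, $\bar\mu\to\nu_{1/2}$ weakly,
\[
\la\sum_iA_{\mu_i}(\la)\to0,\quad\text{and}\quad\prod_i\frac{|m_i(\la+\ii\om')|}{m_i(\la)}\to1\ \text{ for some }\om'\to\pi.
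\]
\end{lemma}

\begin{lemma}\label{lem:G}
Let $p$ be admissible and $d\to2$. With $z=s+\ii u$ and $f_*(u):=e^{-s^2/2}m_\nu(z)$, let
\[
G(x):=\frac{e^{-s^2/2}}{2\pi}\int_{|u|\le\pi/d}z^2L_d(z)e^{\ii u(x-y)}f_*(u)^{n-1}du.
\]
Then $\gamma:=\max G\asymp\la/\sqrt n$, and for some $x_*=O(1)$ and all real $x$,
\[
n\big(1-G(x)/\gamma\big)\asymp\min\big((x-x_*)^2,n\big).
\]
\end{lemma}

\begin{lemma}\label{lem:fine}
Along the subsequence of Lemma~\ref{lem:coarse} there are real numbers $\hat k$, not depending on $p$, with the following property. For each admissible $p$ there are numbers $\La\ge0$ such that, eventually,
\begin{enumerate}[(a)]
\item $\sqrt n\,e^{ys-ns^2/2}(P-B_*)\le-c\La+C\la|\hat k-k|/n$;
\item $\la|\hat k-k|/n\le\eta\La+C_\eta\la/n$, for each fixed $\eta>0$;
\item $\operatorname{dist}(\hat k,\Z)\le Cn\La$;
\item $\La=0$ only if $\mu_1=\dots=\mu_n=\nu$.
\end{enumerate}
\end{lemma}

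\begin{proof}[Proof of Theorem~\ref{th}]
Suppose that one of (I)--(III) fails for $c_0=1/j$ and $C_0=j$, for every natural $j$. This gives a sequence satisfying \eqref{seq}, no subsequence of which has $\mu_1=\dots=\mu_n=\nu_p$ with $p$ admissible.

Take any admissible $p$. Since $P\ge B_*$, Lemma~\ref{lem:fine}(a) gives $\La\lesssim\la|\hat k-k|/n$. Then (b), with $\eta$ small, gives $\hat k-k=O(1)$. So, the integer nearest to $\hat k$ also comes from an admissible $p$. Apply the lemma again, to this $p$. Now $|\hat k-k|\le Cn\La$ by (c), and (a) yields $0\le(-c+C\la)\La$. Hence eventually $\La=0$, and (d) gives a contradiction.

Part (IV) follows from (III) and Lemma~\ref{lem:coarse}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:span}]
Let $Y$ have law $\mu$. Expanding \eqref{class} at $0$ gives $\E Y^3=0$ and $\E Y^4\le3$. Let $-u\le0\le v$ be adjacent lattice points, so that $u+v=d$. Then $U:=(Y+u)(Y-v)\ge0$, and
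\[
\E U=1-uv,\qquad\E UY=u-v,\qquad\E UY^2\le3-uv.
\]
By the Cauchy--Schwarz inequality, $d^2-4uv\le(1-uv)(3-uv)$, that is, $d^2\le3+(uv)^2$. Since $0\le uv\le1$ and $d\ge2$, we get $u=v=1$ and $U=0$ almost surely.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:coarse}]
For $z$ near $0$, let $a(z):=\frac12-\frac1{nz^2}\sum_i\ln m_i(z)$, and put $a:=a(\la)$. Then $a\asymp\frac1n\sum_iA_{\mu_i}(\la)$. The reasoning behind \eqref{sqrt} gives $a(\la+\ii u)-a=O(|u|\sqrt a+u^2)$. Write
\[
e^{-zy}\prod_im_i(z)=e^{-t^2/2-t^2a}\,\psi(u),\qquad z=\la+\ii u,
\]
so that $\psi(0)=1$.

\emph{An expansion.} Consider any array of laws in $\CC_b$ with $a\to0$; equivalently, the average variance tends to $1$. Let $h=O(\la)$ and $\psi_i(u):=m_i(h+\ii u)/m_i(h)$. The product $\prod_i|\psi_i|$ is at most the compound Poisson characteristic function $\exp\{-\frac12\sum_i(1-|\psi_i|^2)\}$. The latter is at most $e^{-cnu^2}$ for $|u|\le u_0$, where $u_0>0$ is fixed and small. The integral of a characteristic function against a translate of $(u_0-|u|)_+$ is largest for the zero translate. Hence
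\begin{equation}\label{conc}
\sup_v\int_v^{v+1}\prod_i|\psi_i(u)|\,du\lesssim n^{-1/2}.
\end{equation}

Suppose also that $d\to d_0>0$, and that $\psi$ is exponentially small in $n$ on each compact set disjoint from $(2\pi/d_0)\Z$. Take $\ka=0$ in \eqref{inv}. By \eqref{alias} and \eqref{conc}, the range $|u|>u_0$ contributes $o(\varphi(t)/\sqrt n)$. For $|u|\le u_0$, replace $a(z)$ by $a$. The error is at most
\[
Ce^{-t^2/2-t^2a}\int n|z|\,(|u|\sqrt a+u^2)e^{-cnu^2}du
\lesssim\frac{\varphi(t)}{\sqrt n}\,e^{-t^2a}(t\sqrt a+\la).
\]
After the replacement, $S$ has become normal with variance $n(1-2a)$. Since $\int(H(x)-1_{x\ge0})\,dx=\frac12$, we obtain, with $t_a:=t/\sqrt{1-2a}$,
\begin{equation}\label{two}
\E H\Big(\frac{S-y}d\Big)=\Phb(t_a)+\frac d2\,\frac{\varphi(t_a)}{\sqrt n}+\frac{\varphi(t)}{\sqrt n}\Big(O\big(t\sqrt a\,e^{-t^2a}\big)+o(1)\Big).
\end{equation}
For $\mu_i=\nu$ and $d=d_*$, the left side is $B_*$, and $a\lesssim(\la-s)^2\lesssim1/n$. This proves the first assertion.

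\emph{The limit law.} Return to the sequence \eqref{seq}, for which now $P\ge\Phb(t)$ eventually. Pass to a subsequence along which $t$ has a limit in $[\vp,\infty]$. If $t\to\infty$, then $a\to0$ because $P\le e^{-t^2/2-t^2a}$. Otherwise, the central limit theorem forces the average variance to tend to $1$, and again $a\to0$.

We have $\Phb(t)-\Phb(t_a)\ge c\,\varphi(t)\min(t^2a,1)/(\la\sqrt n)$, and half of this absorbs the $O$-term in \eqref{two}, up to $o(1)$. So, $P\ge B_*$ gives, for every $d$ allowed in \eqref{two},
\begin{equation}\label{force}
1\le\frac d2-\frac c\la\min(t^2a,1)+o(1).
\end{equation}

Along a further subsequence, the empirical distribution of $\mu_1,\dots,\mu_n$ on $\CC_b$ converges. Let $\mu$ be any law in the support of the limit. It has variance $1$, and each of its neighborhoods contains a positive proportion of the $\mu_i$'s. So, \eqref{two} applies with $d$ equal to the maximal span of $\mu$, or with $d=1$ if $\mu$ is not a lattice law. By \eqref{force} and Lemma~\ref{lem:span}, $\mu=\nu_{1/2}$. Thus $\bar\mu\to\nu_{1/2}$, and \eqref{force} with $d=2$ gives $ya=t^2a/\la\to0$, which is the second limit relation.

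\emph{The peak near $\pi$.} Keep $d=2$, but take $\ka=\frac1{20}$ and $\varsigma=0$. This adds to $\hat H_2$ an entire function equal to $-2\ka$ at $0$, to $\ka$ at $\pm\ii\pi$, and to $0$ at the other multiples of $\ii\pi$. By \eqref{inv}, \eqref{conc}, \eqref{two}, and $P\ge B_*$,
\[
\int_{|u-\pi|\le1}|\psi|\,du\ge\int_{|u|\le1}\psi\,du-o(n^{-1/2})=(1+o(1))\sqrt{2\pi/n}.
\]
All but $o(n)$ of the $\mu_i$'s tend to $\nu_{1/2}$ uniformly. For these, $(\ln|\psi_i|)''\le-1+o(1)$ on $[\pi-1,\pi+1]$, where $h=\la$. So, on this interval, $|\psi(u)|\le\exp\{-(1-o(1))n(u-u_1)^2/2\}$ for some $u_1$. Comparing with the last display, we see that the maximum of $|\psi|$ on the interval tends to $1$. It is attained at a point $\om'\to\pi$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:G}]
Put $\rho:=(y-ns)/\sqrt n=1/t+O(n^{-1/2})$, so that $s\sqrt n=t-\rho$. Near $0$ we have $f_*(u)=\exp\{\ii us-\sigma^2u^2/2+O(|u|^3)\}$, where $\sigma^2=1+O(\la^2)$. Also $|f_*(u)|\le e^{-cu^2}$ for $|u|\le2$. Let $J(z):=zL_d(z)$, so that $J(s)\to1$. With $u=v/\sqrt n$,
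\[
\frac{J(z)}{J(s)}\,e^{-\ii uns}f_*(u)^{n-1}=e^{-\sigma^2v^2/2}+O\big(n^{-1/2}e^{-cv^2}\big).
\]
Since $z=(t-\rho+\ii v)/\sqrt n$, it follows that
\[
\frac{ne^{s^2/2}}{tJ(s)}\,G(\xi\sqrt n)=\Big(1-\frac\rho t-\frac{\xi-\rho}{t\sigma^2}\Big)\frac1\sigma\,\varphi\Big(\frac{\xi-\rho}\sigma\Big)+O(n^{-1/2}).
\]
This holds uniformly in real $\xi$, together with the first two derivatives in $\xi$.

The derivative of the right side at $\xi=0$ is $O(|\rho-1/t|+\rho^2\la^2/t+n^{-1/2})=O(n^{-1/2})$. Also, up to $o(1)$ in the $C^2$ norm, the right side equals
\[
\varphi(1/t)\,(1-\xi/t)e^{\xi/t}\,e^{-\xi^2/2}.
\]
This function is at most $\varphi(1/t)e^{-\xi^2/2}$, with equality at $0$. Its second derivative at $0$ is at most $-\varphi(1/t)$, and its derivatives are bounded uniformly in $t\ge\vp$. Hence $G(\xi\sqrt n)$ has its maximum at a point $\xi_*=O(n^{-1/2})$, and its relative drop from the maximum is $\asymp\min((\xi-\xi_*)^2,1)$. Finally, $t/n=\la/\sqrt n$.
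\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:fine}]
\emph{Step 1: fitting a lattice.}
Let $I_0:=[-\frac32,0)$, $I_1:=[0,\frac32]$, and $\mathcal O:=\{|x|>\frac32\}$. Call $i$ \emph{regular} if $\E(|Y_i|-1)^2\le\eta_0$. Here $\eta_0$ is an absolute constant, so small that then $\mu_i(I_j)\ge\frac13$ and the conditional means $\beta_{ij}:=\E(Y_i\mid Y_i\in I_j)$ are within $\frac1{10}$ of $2j-1$. All but $o(n)$ indices are regular. Let $\beta_j$ be the average of $\beta_{ij}$ over the regular $i$, and define
\[
d:=\beta_1-\beta_0,\qquad\om:=2\pi/d,\qquad\hat k:=(y-n\beta_0)/d.
\]
Then $d\to2$.

Fix an admissible $p$. The measures $\tmu_i(dx):=e^{sx-s^2/2}\mu_i(dx)$ have mass at most $1$. For real $v$, put
\[
\tau_i(v)^2:=\min_{w\in\mathbb R}\tfrac12\int|e^{\ii v(x-w)}-1|^2\,d\tmu_i .
\]
By Lemma~\ref{lem:coarse}, $\sum_i\tau_i(\om')^2\to0$. Indeed, $e^{(s-\la)x}=O(1)$ for $|x|\le\sqrt n$, and the remaining mass is $O(e^{-c\sqrt n})$.

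If $v\to\pi$, then $|x-x'|\lesssim|e^{\ii vx}-e^{\ii vx'}|$ for $x,x'$ in the same $I_j$. So, for regular $i$ and a minimizing $w$,
\begin{equation}\label{cluster}
\int_{I_j}(x-\beta_{ij})^2d\mu_i+|e^{\ii v(\beta_{ij}-w)}-1|^2+\Big(\beta_{i1}-\beta_{i0}-\frac{2\pi}v\Big)^2\lesssim\tau_i(v)^2.
\end{equation}
Averaging with $v=\om'$ gives $\om-\om'=o(n^{-1/2})$. Each $\tau_i(\cdot)$ is Lipschitz, uniformly in $i$. Hence, with $\tau_i:=\tau_i(\om)$,
\[
\tau^2:=\sum_i\tau_i^2\to0.
\]

Let $w_i$ be a minimizer for $v=\om$, chosen nearest to $\beta_{i0}$ if $i$ is regular and nearest to $\beta_0$ otherwise. Put $\zeta_i(x):=e^{\ii\om(x-w_i)}-1$. Then
\[
\int\zeta_i\,d\tmu_i=-\tau_i^2,\qquad\int|\zeta_i|^2d\tmu_i=2\tau_i^2.
\]
Let $\theta\in[-\pi,\pi]$ be congruent to $\om(\sum_iw_i-y)$ modulo $2\pi$.

\smallskip
\emph{Step 2: the defect.}
Let $q_2,q_3,q_4$ be the functions that vanish at $x_0$ and $x_1$ and have second derivatives
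\[
e^{sx},\qquad xe^{sx},\qquad n(1-G(x)/\gamma)e^{sx},
\]
respectively. On $\mathcal O$ we have $q_2\ge c$, $q_4\ge0$, and
\begin{equation}\label{weights}
\min(x^2,n)e^{sx}\lesssim q_2+\la^2q_4,\qquad|q_3|\le\eta q_4+C_\eta q_2\ \text{ if }|x|\le n^{1/4}.
\end{equation}
For the first bound, if $sx\le1$ then $x^2e^{sx}\lesssim\min(x^2,s^{-2})\lesssim q_2$. If $sx>1$, integrate the lower bound of Lemma~\ref{lem:G} on $q_4''$ between $x-1/(2s)$ and $x$. The second bound follows by comparing second derivatives, since $|x|\le\eta(x-x_*)^2+C_\eta$.

Put $A_i:=A_{\mu_i}(s)$, $A:=\frac1n\sum_iA_i$, and $Q_l:=\int_{\mathcal O}q_l\,d\bar\mu$. Define
\[
\La:=yA+Q_2+\la Q_4+\tau^2+|\theta|.
\]
By \eqref{sqrt}, $A_i\lesssim A_{\mu_i}(\la)+1/n$. So, $yA\to0$ by Lemma~\ref{lem:coarse}. Up to affine functions, $q_2$ and $q_3$ are $(e^{zx}-1-zx)/z^2$ and its $z$-derivative at $z=s$. Therefore
\begin{equation}\label{moments}
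\int q_2\,d\mu_i=-A_i,\qquad\int q_3\,d\mu_i=O(\sqrt{A_i}).
\end{equation}

Introduce
\begin{gather*}
\alpha_{ij}:=\int_{I_j}(x-x_j)\,d\mu_i,\qquad V_i:=\sum_j\int_{I_j}(x-x_j)^2d\mu_i,\qquad\delta_i:=\mu_i(\mathcal O),\\
r_i:=\sqrt{A_i}+V_i+\delta_i^{3/4},\qquad N_i:=\int_{\mathcal O}\min(x^2,n)\,d\tmu_i,
\end{gather*}
and the averages $R:=\frac1n\sum_i(r_i^2+V_i)$ and $N:=\frac1n\sum_iN_i$. Both averages tend to $0$.

Let $g$ be bounded in $C^2[-\frac32,\frac32]$, with $|g|\lesssim e^{b|x|/4}$. By Taylor's formula and H\"older's inequality,
\[
\int g\,d(\mu_i-\nu)=\sum_j\big[g(x_j)(\mu_i(I_j)-p_j)+g'(x_j)\alpha_{ij}\big]+O(V_i+\delta_i^{3/4}).
\]
Take $g=1,x,q_2,q_3$. These converge locally to a basis of the cubic polynomials, so the resulting linear system has a bounded inverse. By \eqref{moments}, for all $g$ as above,
\begin{equation}\label{ri}
|\mu_i(I_j)-p_j|+|\alpha_{ij}|+\Big|\int g\,d(\mu_i-\nu)\Big|\lesssim r_i.
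\end{equation}
For irregular $i$ we have $r_i\ge c$, so there are $O(nR)$ such indices.

We claim that
\begin{equation}\label{R}
R=o(\La),\qquad N=O(Q_2)+o(\La).
\end{equation}
The second relation follows from \eqref{weights}. For the first, fix a small $\eta>0$. If $V_i+\delta_i>\eta$, then $A_i\ge c_\eta$. This follows from compactness and Lemma~\ref{lem:span}, because $\max_i\tau_i\to0$ and $\om\to\pi$. If $V_i+\delta_i\le\eta$, then $i$ is regular. In this case $V_i\lesssim\tau_i^2+r_i^2$ by \eqref{cluster} and \eqref{ri}, while $r_i^2\lesssim A_i+\eta V_i+\sqrt\eta\,\delta_i$. Combining the two cases gives
\[
R\le C_\eta A+C\tau^2/n+C\sqrt\eta\,Q_2.
\]
Since $A\le\La/y$ and $y\to\infty$, \eqref{R} follows. If $\La=0$, then $R=0$, so each $\mu_i$ is a zero-mean law on $\{x_0,x_1\}$. This proves (d).

\smallskip
\emph{Step 3: the position of the lattice.}
Let $\alpha_j:=\frac1n\sum_i\alpha_{ij}$ and $\alpha:=|\alpha_0|+|\alpha_1|$. By \eqref{ri}, $\alpha_j=p_j(\beta_j-x_j)+O(R)$. We have $q_2'(x_j)=2j-1+O(\la)$ and $q_3'(x_j)=\frac13+O(\la)$. So, \eqref{moments} gives
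\begin{align}
\alpha_1-\alpha_0&=-Q_2+O(\la\alpha+R),\label{diff}\\
\alpha_1+\alpha_0&=-3Q_3+O(\la\alpha+R+\sqrt A).\label{sum}
\end{align}
Also $(n-k)(\beta_0-x_0)+k(\beta_1-x_1)=(k-\hat k)d$, and both $k/n$ and $p_j$ are $\frac12+O(\la)$. Thus
\[
\alpha_1+\alpha_0=(k-\hat k)d/n+O(\la\alpha+R).
\]
Together with \eqref{diff} and \eqref{R}, this shows that
\begin{equation}\label{span}
\alpha\lesssim\La+\frac{|\hat k-k|}n,\qquad d-d_*=-2Q_2+o(\La)+O\Big(\frac{\la|\hat k-k|}n\Big).
\end{equation}
It also shows, with \eqref{sum}, that $|\hat k-k|/n\lesssim Q_2+|Q_3|+R+\sqrt A$. By \eqref{weights} and the exponential moment bound, $|Q_3|\le\eta Q_4+C_\eta Q_2+1/n$. Since $\la\sqrt A\le\eta yA+\la/(\eta n)$, we get (b).

Next, let
\[
\Theta:=\sum_i\tau_i(\tau_i+r_i+\sqrt{N_i})\lesssim\tau^2+\tau\sqrt{n(R+N)}.
\]
For regular $i$ and $g$ bounded in $C^2[-\frac32,\frac32]$, expand about the points $\beta_{ij}$. By \eqref{cluster} and \eqref{ri},
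\begin{equation}\label{zeta}
\int_{I_0\cup I_1}\zeta_ig\,d\tmu_i=\ii\om\sum_j\tilde p_j\,g(x_j)(\beta_{ij}-jd-w_i)+O\big(\tau_i(\tau_i+r_i)\big),
\end{equation}
where $\tilde p_j:=p_je^{sx_j-s^2/2}$ and $\tilde p_0+\tilde p_1=1$. By the definition of $d$, the sum of $\beta_{ij}-jd-w_i$ over the regular $i$ has the same value for $j=0$ and $j=1$. Taking $g=1$ and using $\int\zeta_i\,d\tmu_i=-\tau_i^2$, we find that this value is $O(\Theta)$. Hence $\sum_iw_i=n\beta_0+O(\Theta+nR)$. So,
\[
\operatorname{dist}(\hat k,\Z)\lesssim|\theta|+\Theta+nR\lesssim n\La,
\]
which is (c).

Now let $|u|\le2$ and $D_i(u):=\int\zeta_i(e^{\ii ux}-1)\,d\tmu_i$, so that $|D_i(u)|\lesssim|u|\tau_i$. Use this bound for irregular $i$. For regular $i$, use \eqref{zeta} with $g=(e^{\ii ux}-1)/u$, and on $\mathcal O$ use $|e^{\ii ux}-1|\lesssim(|u|+n^{-1/2})\min(|x|,\sqrt n)$. The result is
\begin{equation}\label{D}
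\Big|\sum_iD_i(u)\Big|\lesssim(|u|+n^{-1/2})\,\Theta .
\end{equation}

\smallskip
\emph{Step 4: the Fourier decomposition.}
From now on $z=s+\ii u$. Put
\[
f_i(u):=e^{-s^2/2}m_i(z),\quad F(u):=e^{-\ii uy}\prod_if_i(u),\quad F_*(u):=e^{-\ii uy}f_*(u)^n.
\]
Take $\ka>0$ small, to be fixed later, and $\varsigma=\operatorname{sign}\theta$. From \eqref{inv} subtract the same formula for $\nu$ and $d_*$, which is an equality. The poles at $0$ cancel, so the line of integration can be moved to $\Re z=s$. Cut this line into periods and use \eqref{poisson}, noting that $F_*$ has period $2\pi/d_*$. This gives
\[
e^{ys-ns^2/2}(P-B_*)\le T_1+T_2+T_3,
\]
where, with all integrals over $|u|\le\pi/d$,
\begin{align*}
T_1&:=\frac1{2\pi}\int L_d\,(F-F_*)\,du,\\
T_2&:=\frac1{2\pi}\int(L_d-L_{d_*})F_*\,du+O(e^{-cn}|d-d_*|),\\
T_3&:=\frac1{2\pi}\sum_{m\ne0}\int\hat H_d(z+\ii m\om)\big(F(m\om+u)-F(u)\big)du.
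\end{align*}
With $\rho=O(1)$ as in the proof of Lemma~\ref{lem:G}, we have $\frac1{2\pi}\int F_*\,du=(\varphi(\rho)+o(1))/\sqrt n$. Also $\partial L_d(z)/\partial d=\frac12+O(|z|)$. So, by \eqref{span},
\begin{equation}\label{T2}
\sqrt n\,T_2\le-cQ_2+C\la|\hat k-k|/n+o(\La).
\end{equation}

For $T_1$ and $T_3$ we use the following expansion. If $|u|\le2$ and the complex numbers $e_i$ satisfy $|e_i|\le2$ and $\sum_i|e_i|=o(1+nu^2)$, then
\begin{equation}\label{prod}
\prod_i(f_*+e_i)=f_*^n+f_*^{n-1}\sum_ie_i+O\Big(e^{-cnu^2}\Big[\Big|\sum_ie_i\Big|^2+\sum_i|e_i|^2\Big]\Big).
\end{equation}
For $|u|\le1$ we have $|f_*|\ge\frac12$, and \eqref{prod} follows from $1+x=e^x(1+O(|x|^2))$ with $x=e_i/f_*$. For $1\le|u|\le2$ we have $|f_*|\le0.6$. Then the terms of degree at least $2$ in the $e_i$'s total at most $0.6^{n-2}(\sum|e_i|)^2e^{2\sum|e_i|}$, which suffices. Below, powers of $1+\sqrt n|u|$ are absorbed in $e^{-cnu^2}$ by decreasing $c$.

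\smallskip
\emph{Step 5: the term $T_1$.}
We have $f_i-f_*=-e^{-s^2/2}z^2(A_{\mu_i}-A_\nu)(z)$. Expand the last factor about $s$, bounding its first derivative at $s$ by \eqref{sqrt} and its second derivative by \eqref{ri}. This gives
\begin{equation}\label{fi}
\sum_i|f_i-f_*|\lesssim n|z|^2\big(A+|u|\sqrt A+u^2\sqrt R\big)=o(1+nu^2).
\end{equation}
Apply \eqref{prod} with $e_i=f_i-f_*$. Since $|L_d(z)|\lesssim1/|z|$ and $|z|\lesssim\la(1+\sqrt n|u|)$, the remainder contributes to $\sqrt n\,T_1$ at most
\[
C\big[\la(yA)^2+\la^2yA+\la^3R\big]=o(\La).
\]
The linear term contributes $n\int g\,d(\bar\mu-\nu)$ to $T_1$, where $g''(x)=e^{sx}G(x)$. Up to an affine function, $g=\gamma q_2-\gamma q_4/n$. So this contribution equals $-n\gamma A-\gamma\int q_4\,d\bar\mu$. By the convexity of $q_4$, we have $\int q_4\,d\bar\mu\ge Q_4-C\alpha$. Lemma~\ref{lem:G} and \eqref{span} now yield
\begin{equation}\label{T1}
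\sqrt n\,T_1\le-c(yA+\la Q_4)+C\la|\hat k-k|/n+o(\La).
\end{equation}

\smallskip
\emph{Step 6: the term $T_3$.}
The terms with $m$ and $-m$ are complex conjugates. By \eqref{conc} and the decay of $\hat H_d$, those with $m>\tau^{-1/2}$ total $o(\tau^2/\sqrt n)$. For $1\le m\le\tau^{-1/2}$, write
\[
F(m\om+u)=e^{\ii m\theta-\ii uy}\prod_i(f_i+\Delta_i),\qquad\Delta_i:=\int\big((1+\zeta_i)^m-1\big)e^{\ii ux}\,d\tmu_i .
\]
Then $\Delta_i=mD_i(u)+O(m^2\tau_i^2)$, and $\Delta_i=D_i(u)-\tau_i^2$ if $m=1$. In particular, $\sum_i|\Delta_i|=o(1+nu^2)$. Apply \eqref{prod} with $e_i=f_i+\Delta_i-f_*$ and with $e_i=f_i-f_*$, and subtract. By \eqref{D} and \eqref{fi}, and since $\tau,R,N\to0$, both remainders are $o(m^4\La)e^{-cnu^2}$. Using \eqref{D} and \eqref{R} for the linear terms, we get
\begin{align*}
F(m\om+u)-F(u)&=O(m^4\La)\,e^{-cnu^2},\\
F(\om+u)-F(u)&=\big(e^{\ii\theta}(1-\tau^2)-1\big)F_*(u)+\big(O(\tau\sqrt{Q_2})+o(\La)\big)e^{-cnu^2}.
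\end{align*}
By the first line, replacing $\hat H_d(z+\ii m\om)$ by $\hat H_d(\ii m\om)$ changes $\sqrt n\,T_3$ by $O(\la\La)$. By \eqref{alias}, only $m=\pm1$ then remain. Since
\[
\Re\big[(1+\ii\varsigma)(e^{\ii\theta}(1-\tau^2)-1)\big]=-\tau^2-(1-\tau^2)(1-\cos\theta+|\sin\theta|),
\]
the second line gives
\begin{equation}\label{T3}
\sqrt n\,T_3\le-c\ka(\tau^2+|\theta|)+C\ka\tau\sqrt{Q_2}+o(\La).
\end{equation}
The constants $c,C$ in \eqref{T2}, \eqref{T1}, and \eqref{T3} do not depend on $\ka$. We have $C\ka\tau\sqrt{Q_2}\le\frac12c\ka\tau^2+C'\ka Q_2$. Fix $\ka$ so small that $C'\ka Q_2$ is absorbed by half of the negative term in \eqref{T2}. Adding the three bounds proves (a).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:fail}]
Let $\ell:=\ln(n-1)$ and $y_0:=(n-2)d_{1/n}$. For summands with law $\nu_{1/n}$,
\[
\P(S\ge y_0)=\P(\Bin(n,1/n)\ge n-1)\ge e^{-(n-2)\ell}(1-1/n)^{n-1}>e^{-(n-2)\ell-1}.
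\]
Define $p'$ by $n(1-p')d_{p'}=y_0$, and let $\ell':=\ln\frac{1-p'}{p'}$. Then $\ell'\big(1+\frac{p'^2}{1-2p'}\big)=\ell(1-\frac2n)$, whence $\ell'=\ell-2\ell/n-(1+o(1))\ell/n^2$. Therefore
\[
n\ln p'=-n\ell'-n\ln(1+e^{-\ell'})=-(n-2)\ell-1-(1+o(1))\ell/n.
\]
So, for large $n$ and $y$ slightly greater than $y_0$, we have $B_n(y)>p'^n$ by continuity. Let $p$ be a maximizer for this $y$, and let $k:=\lceil np+y/d_p\rceil$. By \eqref{mono}, first $k\le n-1$ and then $p<1/n$. Hence $k<n(1-p)$ and $s:=s_p>0$.

Let $x_0<x_1$ be the atoms of $\nu_p$. For small $\delta>0$, consider the law $\mu$ with atoms
\[
x_0+\delta k,\qquad x_1-\delta(n-k),\qquad-L,
\]
and masses $1-p-\delta\eta-\delta\vartheta$, $p+\delta\eta$, and $\delta\vartheta$. Here $\vartheta$ is chosen to make the mean zero. For fixed $n$ and $p$, it is positive and $O(1/L)$. The derivative of $m_\mu(s)$ at $\delta=0$ is
\[
se^{s^2/2}\big(k-n(1-p)\big)+O(\eta+1/L),
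\]
which is negative if $\eta>0$ is small and $L$ is large. Then, for small $\delta$, the function $A_\mu$ is positive near $s$. By \eqref{strict} and the boundedness of the support, it is also positive on the rest of the real line. So, $\mu\in\CC_\infty$.

If no summand equals $-L$ and at least $k$ of them equal the upper atom, then $S\ge y$. The probability of this event is $B_n(y)$ at $\delta=0$. Its derivative there is $c\eta-O(1/L)$, which is positive for large $L$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:one}]
Let $Y$ have law $\nu_p$. Then $p=\P(Y\ge t)\le M_{1,\infty}(t)\le P_{\mathrm{opt}}(t)$. Put $s:=s_p\in(0,t)$. The r.v.\ $X:=e^{sY}$ has $\E\ln X=0$ and $\E X=e^{s^2/2}$. It takes the value $v:=e^{st}$ with probability $p$, and otherwise a value $z\in(0,1)$. These relations say that $z$ is the root in \eqref{pin} for $a=e^{s^2/2}$, and that $p(a,v)=p$. So, $P_{\mathrm{opt}}(t)\le p$. The last assertion follows from $t^2/2=(1+O(p^2))\ln\frac{1-p}p$.
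\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:conf}]
By Theorem~\ref{th}, $M_{n,b}=B_n$ on $[\frac12z_\alpha\sqrt n,\,2z_\alpha\sqrt n]$ for large $n$. Both functions are nonincreasing. By \eqref{asymp}, for each fixed real $w$,
\[
B_n(z_\alpha\sqrt n+w)=\alpha+(1-w+o(1))\varphi(z_\alpha)/\sqrt n.
\]
So, $y_n=\sup\{y\colon B_n(y)>\alpha\}=z_\alpha\sqrt n+1+o(1)$. Finally, $B_n(y)>\alpha$ if and only if $d_p(k-np)\ge y$ for some $k$ and some $p>\pi_k$. The formula for $y_n$ now follows from \eqref{mono} and continuity in $p$.
\end{proof}

\end{document}
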